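# A short proof of the Cheng–Hall contour approximation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the contour approximation theorem of Cheng and Hall. The theorem concerns a bivariate density with Hölder-continuous second derivatives and nonvanishing gradient. It states that, for suitable smoothing parameters, the parabolic arc along which a kernel estimator varies least is uniformly close to the true contour. The proof compares that arc with the tangent line, and gives a polynomial rate where the original statement has a logarithmic one. Under the same conditions we justify the density estimator obtained by averaging along the fitted parabola. The corresponding claim for a fitted line is false in general, and we compute the missing bias term.

*AMS subject classifications:* primary 62G07; secondary 62G20

*Keywords:* Contour; Curvature; Kernel method; Nonparametric density estimation; Uniform convergence; Variance reduction

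## 1. Introduction

We give an elementary proof of the main result of Cheng and Hall [3], their Theorem 3.1. Their method reduces the variance of a kernel density estimator by averaging it along an estimated contour, namely the short parabolic arc on which the estimator is least variable. The theorem bounds the error in that arc, almost surely and uniformly over interior regions where the density is smooth and has no critical points. We obtain its full conclusion under its original hypotheses.

The proof in [3, Section 5.1] splits the fitting criterion into a deterministic term and two random terms. It bounds the increments of the random terms between pairs of curves, uniformly in the curves, and then solves an implicit relation for the rate. Three observations remove these steps. Firstly, the square root of the criterion is a standard deviation, so it changes by at most $\rho$ when the surface is perturbed by at most $\rho$. The only probability needed is therefore the usual uniform bound for a kernel estimator. Secondly, it suffices to compare the fitted arc with the tangent line, so the surface may be replaced by a plane. Thirdly, the height of a plane along a parabola has the form $pt+qt^2$, and its standard deviation controls both coefficients.

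We also prove the consequence for which the theorem was designed. With bandwidth $h\asymp n^{-1/6}$ and the conditions of the theorem, averages along the fitted parabola and the true contour, over a radius proportional to $h$, differ by $o(h^2)$. Theorem 3.2 of [3] asserts this for a wider class of estimators, including fitted lines. In that generality it is false, and we give the necessary and sufficient additional condition. The second assertion of Theorem 3.3 of [3] fails for a similar reason. We do not treat its first assertion, or the extensions to boundaries and regression outlined in [3].

The ingredients are familiar. Comparing a minimiser with one well-chosen competitor is the "basic inequality" of least-squares theory; see [8]. Aamari and Levrard [1] estimate tangents and curvatures of manifolds by constrained polynomial fitting, and obtain bounds of the same form as ours. Uniform rates for kernel estimators are classical (see e.g. [6]), although we prove the one we need. Variation along lines is also used to find contour directions in [7], and later variance reduction methods [4,5] avoid contours altogether. We know of no earlier proof of the theorem other than that in [3].

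Section 2 defines the estimators and Section 3 states the results. Section 4 gives two counterexamples. The proofs are in Section 5, with that of the main theorem contained in Section 5.1. No result of [3] is used.

## 2. Methodology

### 2.1. The method

Let $X_1,X_2,\ldots$ be independent, with density $g$ on $\mathbb R^2$. For a kernel $K$ and a bandwidth $h$, put

$$\hat g(z)=\frac1{nh^2}\sum_{i=1}^nK\Big(\frac{z-X_i}h\Big).$$

Write $e_\theta=(\cos\theta,\sin\theta)$ and $\nu_\theta=(-\sin\theta,\cos\theta)$. Given $\lambda>0$, set $r=\lambda h$ and let $\mathscr C(x|\theta,c,\lambda)$ be the arc

$$z(t)=x+te_\theta+ct^2\nu_\theta,\qquad |t|\le\tau,\qquad\text{where }\tau^2+c^2\tau^4=r^2. \tag{2.1}$$

This is the part of a parabola lying within distance $r$ of its vertex $x$. Denote by $\breve g(x|\theta,c,\lambda)$ and $S(x|\theta,c,\lambda)$ the mean and the variance of $\hat g$ with respect to normalised arc length on it.

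Fix $C\ge0$. The contour estimator $(\hat\theta_x,\hat c_x)$ is any minimiser of $S(x|\theta,c,\lambda)$ subject to

$$-\pi/2<\theta\le\pi/2,\qquad |c|\le C/r. \tag{2.2}$$

For continuous $K$ a minimiser exists, because $S$ is continuous and $(\theta+\pi,-c)$ gives the same arc as $(\theta,c)$. The case $C>0$ is the local quadratic method of [3]. The case $C=0$ is the local linear method, with segments of length $2r$. The final estimator of $g(x)$ is $\breve g(x|\hat\theta_x,\hat c_x,\lambda_0)$, where $\lambda_0$ may differ from $\lambda$.

### 2.2. The true contour

Suppose that $g$ is twice continuously differentiable near $x$, with Hessian $H_x$, and that $\nabla g(x)\ne0$. Define $\theta_x\in(-\pi/2,\pi/2]$, $a_x\ne0$ and $c_x$ by

$$\nabla g(x)=a_x\nu_{\theta_x},\qquad c_x=-\frac{e_{\theta_x}^{\mathrm T}H_xe_{\theta_x}}{2a_x}.$$

In the coordinates $z=x+ue_{\theta_x}+v\nu_{\theta_x}$, implicit differentiation shows that the contour through $x$ is $v=c_xu^2+o(u^2)$. Thus $(\theta_x,c_x)$ are the true contour parameters of [3].

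Let $\breve g_{\rm cont}(x|\lambda_0)$ be the arc-length mean of $\hat g$ over the part of this contour within distance $\lambda_0h$ of $x$. For small $\lambda_0h$ that part is a single arc, as verified in Section 5.3.

## 3. Theoretical properties

### 3.1. Contour approximation

Let $\mathscr S\subset\mathbb R^2$ be bounded and open. The conditions of [3] are as follows.

- $(C_K)$: $K$ is a radially symmetric probability density, its support is compact, and its first derivatives are Hölder continuous.
- $(C_{h,\lambda})$: $h\asymp n^{-1/6}$, $\lambda^2h/(\log n)^{5/4}\to\infty$, and $\lambda h=O(n^{-b})$ for some $b>0$.
- $(C_{1g})$: $\nabla g$ has no zero in $\mathscr S$.
- $(C_{2g})$: $g$ has Hölder-continuous second derivatives in $\mathscr S$, with exponent $\alpha\in(0,1]$, say.

Let $\mathscr S_\varepsilon$ be the set of centres of closed discs of radius $\varepsilon$ contained in $\mathscr S$. Write $\langle\phi\rangle$ for the distance from $\phi$ to $\pi\mathbb Z$.

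**Theorem 3.1.** *Assume $(C_K)$, $(C_{1g})$ and $(C_{2g})$, and fix $C\ge0$ and $\varepsilon>0$. If $h\asymp n^{-1/6}$, $\liminf\lambda>0$ and $\lambda h\to0$, then with probability 1,*

$$\sup_{x\in\mathscr S_\varepsilon}\big(\langle\hat\theta_x-\theta_x\rangle+\lambda h|\hat c_x-c_x|\big)=O\{\lambda h+\lambda^{-1}h(\log n)^{1/2}\}. \tag{3.1}$$

*In particular, under $(C_{h,\lambda})$ the right-hand side is $O(n^{-b})$, and with probability 1,*

$$(\log n)^{1/2}\sup_{x\in\mathscr S_\varepsilon}\big(\langle\hat\theta_x-\theta_x\rangle+\lambda h|\hat c_x-c_x|\big)\to0. \tag{3.2}$$

For $C>0$, (3.2) is Theorem 3.1 of [3]. For $C=0$ it gives the local linear version stated there after the theorem. By (3.1), the same conclusion holds when $\lambda$ is fixed.

Neither (3.1) nor (3.2) says that curvature is estimated consistently. That follows from repeating the comparison with a different competitor.

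**Proposition 3.1.** *Assume $(C_K)$, $(C_{h,\lambda})$, $(C_{1g})$ and $(C_{2g})$, and fix $C>0$ and $\varepsilon>0$. Then with probability 1,*

$$\sup_{x\in\mathscr S_\varepsilon}\big\{\langle\hat\theta_x-\theta_x\rangle+\lambda h|\hat c_x\cos(\hat\theta_x-\theta_x)-c_x|\big\}=O\{(\lambda h)^{1+\alpha}+\lambda^{-1}h(\log n)^{1/2}\}=o(\lambda h). \tag{3.3}$$

The cosine accounts for orientation. When $\hat\theta_x$ and $\theta_x$ lie near opposite ends of $(-\pi/2,\pi/2]$, the coefficient $\hat c_x$ estimates $-c_x$.

### 3.2. Density estimation

As in [3], consider any estimators $\tilde\theta_x,\tilde c_x$ such that, with probability 1,

$$(\log n)^{1/2}\sup_{x\in\mathscr S_\varepsilon}\big(\langle\tilde\theta_x-\theta_x\rangle+h|\tilde c_x-c_x|\big)\to0. \tag{3.4}$$

Put $d_x=\tilde c_x\cos(\tilde\theta_x-\theta_x)-c_x$.

**Theorem 3.2.** *Fix $\lambda_0,\varepsilon>0$. Assume $(C_K)$, $(C_{1g})$, $(C_{2g})$, (3.4) and $h\asymp n^{-1/6}$. Then with probability 1, uniformly in $x\in\mathscr S_\varepsilon$,*

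$$\breve g(x|\tilde\theta_x,\tilde c_x,\lambda_0)-\breve g_{\rm cont}(x|\lambda_0)=\{\tfrac13+o(1)\}\,a_xd_x\lambda_0^2h^2+o(h^2). \tag{3.5}$$

*Hence the difference is uniformly $o(h^2)$ if and only if $\sup_{x\in\mathscr S_\varepsilon}|d_x|\to0$. If $C>0$ and $(C_{h,\lambda})$ holds, then $(\hat\theta_x,\hat c_x)$ satisfies both this condition and (3.4), with probability 1.*

The last assertion is the approximation on which the variance reduction argument of [3, Section 3.3] rests, in the case of the local quadratic estimator.

## 4. Examples

Let $g$ be the standard bivariate normal density. Let $\mathscr S$ be the open disc of radius $1/2$ about $y=(0,1)$, and take $\varepsilon=1/4$. Then $\theta_y=0$, $a_y=-g(y)$ and $c_y=-1/2$. Assume $(C_K)$.

Our first example is the local linear estimator under $(C_{h,\lambda})$. It satisfies (3.4), by Theorem 3.1, but has $d_y=1/2$. Hence, with probability 1,

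$$h^{-2}\{\breve g(y|\hat\theta_y,0,\lambda_0)-\breve g_{\rm cont}(y|\lambda_0)\}\to-\tfrac16\lambda_0^2g(y).$$

Theorem 3.2 of [3] would make this limit zero. The discrepancy comes from the display preceding (5.22) in [3], which omits the difference between the means of $g$ itself along the two arcs.

Our second example has $h=n^{-2/11}$ and $\lambda_0=n^{1/11}$, so that $\lambda_0h=h^{1/2}$. Take $\tilde\theta_x=\theta_x$ and $\tilde c_x=c_x+h^{2/3}$. Then

$$h^{-1}(\log n)^{1/2}\sup_{x\in\mathscr S_\varepsilon}\big(\langle\tilde\theta_x-\theta_x\rangle+\lambda_0h|\tilde c_x-c_x|\big)=h^{1/6}(\log n)^{1/2}\to0,$$

which is the hypothesis from which Theorem 3.3 of [3] deduces a difference of $o(h^2)$. However,

$$g(t,1+ct^2)=g(y)\exp\{-(c+\tfrac12)t^2-\tfrac12c^2t^4\},$$

and the mean of $t^2$ along the arc is asymptotic to $h/3$, by Lemma 5.2 below. Lemma 5.1 shows that replacing $g$ by $\hat g$ alters either mean by $O\{h^{7/4}(\log n)^{1/2}\}$. The difference at $y$ is therefore almost surely asymptotic to $-\frac13g(y)h^{5/3}$.

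## 5. Proofs

The closure of $\mathscr S_\varepsilon$ is a compact subset of $\mathscr S$. On it, $g$ and its first two derivatives are bounded, as are $1/|a_x|$ and $|c_x|$. Discs of radius at most $\varepsilon/2$ centred in $\mathscr S_\varepsilon$ lie in $\mathscr S_{\varepsilon/2}$. Throughout, $n$ is large and order symbols are uniform in $x\in\mathscr S_\varepsilon$.

### 5.1. Proof of Theorem 3.1

We begin with the standard uniform bound for $\hat g$. Its gradient part is needed only for Theorem 3.2.

**Lemma 5.1.** *Assume $(C_K)$, $(C_{2g})$ and $h\asymp n^{-\beta}$, where $0<\beta<1/2$. Put $\delta=h^2+\{\log n/(nh^2)\}^{1/2}$. For each $\varepsilon>0$, with probability 1,*

$$\sup_{\mathscr S_\varepsilon}\big(|\hat g-g|+h\|\nabla\hat g-\nabla g\|\big)=O(\delta).$$

*Proof.* Since $E\hat g(z)=\int K(w)g(z-hw)\,dw$ and $K$ is symmetric, Taylor's formula gives $E\hat g-g=O(h^2)$ and $E\nabla\hat g-\nabla g=O(h)$. Let $L$ be $K$ or one of its first derivatives, and put

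$$W(z)=\sum_{i=1}^n\Big\{L\Big(\frac{z-X_i}h\Big)-EL\Big(\frac{z-X_i}h\Big)\Big\},\qquad b_n=(nh^2\log n)^{1/2}.$$

It remains to show that $\sup_{\mathscr S_\varepsilon}|W|=O(b_n)$.

Bernstein's inequality [2, Chapter 2] states that a sum of independent centred variables, each bounded in modulus by $B$ and with total variance at most $V$, exceeds $s$ in modulus with probability at most $2\exp\{-s^2/(2V+2Bs/3)\}$. Here we may take $V=Bnh^2$ for a large enough constant $B$. As $b_n=o(nh^2)$, for each fixed $A>0$ and all large $n$,

$$\sup_{z\in\mathscr S_\varepsilon}P\{|W(z)|>Ab_n\}\le2n^{-A^2/(3B)}.$$

Since $L$ is Hölder continuous, there is a fixed $k$ such that $|W(z)-W(z')|\le1$ whenever $\|z-z'\|\le n^{-k}$. Choose an $n^{-k}$-net of $\mathscr S_\varepsilon$ with $O(n^{2k})$ points, take $A^2>3B(2k+1)$, and apply the union bound and the Borel–Cantelli lemma. ∎

From now on we fix a sample sequence for which this bound holds on $\mathscr S_{\varepsilon/2}$. The rest of the argument is deterministic. Note that $\delta\asymp h^2(\log n)^{1/2}$ when $h\asymp n^{-1/6}$.

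Given an arc (2.1), let $T$ be distributed so that $z(T)$ is uniform with respect to arc length. Moments below are taken with the data held fixed. Thus $S^{1/2}=\operatorname{sd}\hat g\{z(T)\}$, where sd denotes standard deviation.

**Lemma 5.2.** *Let $|c|\le C/r$ and $M=(1+4C^2)^{1/2}$. Then $r/M\le\tau\le r$, and $T$ has an even density on $[-\tau,\tau]$ lying between $1/(2M\tau)$ and $M/(2\tau)$. Moreover, there is $\kappa>0$, depending only on $C$, such that for all real $p,q$,*

$$\operatorname{sd}(pT+qT^2)\ge\kappa\,(|p|r+|q|r^2). \tag{5.1}$$

*Proof.* We have $\tau^2\le r^2=\tau^2(1+c^2\tau^2)\le M^2\tau^2$. The density of $T$ is proportional to the speed $(1+4c^2t^2)^{1/2}$, which lies in $[1,M]$. This proves the first assertions. Since $\operatorname{var}Y=\min_mE(Y-m)^2$, comparison with a variable $U$ uniform on $[-\tau,\tau]$ gives

$$M\operatorname{var}(pT+qT^2)\ge\operatorname{var}(pU+qU^2)=\tfrac13p^2\tau^2+\tfrac4{45}q^2\tau^4.$$

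Together with $\tau\ge r/M$, this yields (5.1). ∎

To prove the theorem, write $\phi=\theta-\theta_x$. On the arc (2.1),

$$\nabla g(x)\cdot\{z(t)-x\}=a_x(t\sin\phi+ct^2\cos\phi).$$

Lemma 5.1 and a first-order Taylor expansion therefore give

$$\big|\hat g\{z(t)\}-g(x)-a_x(t\sin\phi+ct^2\cos\phi)\big|\le\rho,\qquad\rho=O(r^2+\delta), \tag{5.2}$$

where $\rho$ does not depend on $x$, $\theta$, $c$ or $t$. By the triangle inequality for standard deviations, $S(x|\theta,c,\lambda)^{1/2}$ is within $\rho$ of $|a_x|\operatorname{sd}(T\sin\phi+cT^2\cos\phi)$. The latter vanishes for the tangent segment $(\theta_x,0)$, which satisfies (2.2). With $\hat\phi=\hat\theta_x-\theta_x$, (5.1) and minimality now give

$$\kappa|a_x|\big(r|\sin\hat\phi|+r^2|\hat c_x\cos\hat\phi|\big)\le S(x|\hat\theta_x,\hat c_x,\lambda)^{1/2}+\rho\le S(x|\theta_x,0,\lambda)^{1/2}+\rho\le2\rho. \tag{5.3}$$

Hence $\langle\hat\phi\rangle\le\frac\pi2|\sin\hat\phi|=O(r+\delta/r)$, which tends to zero. So $|\cos\hat\phi|\ge\frac12$ for large $n$, and (5.3) also gives $r|\hat c_x|=O(r+\delta/r)$. Since $c_x$ is bounded and $\delta/r\asymp\lambda^{-1}h(\log n)^{1/2}$, this proves (3.1).

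Under $(C_{h,\lambda})$ we have $\delta/r^2\asymp\lambda^{-2}(\log n)^{1/2}\to0$. The bound is then $O(r)=O(n^{-b})$, and (3.2) follows. ∎

### 5.2. Proof of Proposition 3.1

Use the coordinates $(u,v)$ of Section 2.2. For $u^2+v^2\le r^2$, a second-order Taylor expansion gives

$$g(z)=g(x)+a_x\{v-c_x(u^2+v^2)\}+O(r|v|+r^{2+\alpha}),$$

because terms in $uv$ and $v^2$ are $O(r|v|)$. On the arc (2.1) we have $v=t\sin\phi+ct^2\cos\phi$ and $u^2+v^2=t^2+c^2t^4$. Put $\omega=|\sin\phi|+r|c|$. Then $|v|\le r\omega$. Also $c^2t^4\le r^2\omega$, since $|c|t^2$ is at most both $r$ and $r\omega$. Therefore

$$g\{z(t)\}=g(x)+a_x\{t\sin\phi+(c\cos\phi-c_x)t^2\}+O(r^2\omega+r^{2+\alpha}). \tag{5.4}$$

We have $\omega=O(r)$ for $(\theta_x,c_x)$ and, by Theorem 3.1, for $(\hat\theta_x,\hat c_x)$. On both arcs, $\hat g$ thus differs from the polynomial in (5.4) by at most $\rho'=O(r^{2+\alpha}+\delta)$. For $(\theta_x,c_x)$ that polynomial is constant, and this pair satisfies (2.2) for large $n$ because $C>0$. The comparison (5.3), with $(\theta_x,c_x)$ in place of $(\theta_x,0)$, gives

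$$\kappa|a_x|\big(r|\sin\hat\phi|+r^2|\hat c_x\cos\hat\phi-c_x|\big)\le2\rho'.$$

Dividing by $r$, and recalling that $\delta=o(r^2)$, we obtain (3.3). ∎

### 5.3. Proof of Theorem 3.2

Now put $r=\lambda_0h$, and suppose that the fixed sample sequence also satisfies (3.4). Then

$$\eta:=r+\sup_{x\in\mathscr S_\varepsilon}\big(\langle\tilde\theta_x-\theta_x\rangle+r|\tilde c_x|\big)=o\{(\log n)^{-1/2}\}.$$

Let $\mathscr C=\mathscr C(x|\tilde\theta_x,\tilde c_x,\lambda_0)$, and let $\mathscr D$ be the part of the contour through $x$ within distance $r$ of $x$. We compare the means over these curves, first of $g$ and then of $\hat g-g$.

Lemma 5.2, with $\eta$ in place of $C$, gives $ET=0$ and $ET^2=\{\frac13+o(1)\}r^2$ on $\mathscr C$. The mean of $g$ over $\mathscr D$ is exactly $g(x)$. By (5.4), its mean over $\mathscr C$ exceeds this by

$$\{\tfrac13+o(1)\}a_xd_xr^2+o(h^2). \tag{5.5}$$

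For $\hat g-g$ we follow the idea, used in [3], of multiplying a gradient bound by the distance between the curves. On the square $|u|,|v|\le r$ we have $\partial_vg=a_x+O(r)$ and $\partial_ug=O(r)$, and $g-g(x)$ has opposite signs on the sides $v=\pm r$. The contour in this square is therefore a $C^1$ graph $v=\psi(u)$, with $\psi(0)=0$ and $\psi'=O(r)$. Once $|\psi'|<1$, the quantity $u^2+\psi(u)^2$ increases with $|u|$, so $\mathscr D$ is a single arc.

Each of $\mathscr C$ and $\mathscr D$ thus passes through $x$, has both ends at distance $r$ from $x$, and, suitably oriented, has unit tangent $e_{\theta_x}+O(\eta)$. Its point at signed arc length $s$ from $x$ is $x+s\{e_{\theta_x}+O(\eta)\}$, so its ends occur at $s=\pm r\{1+O(\eta)\}$. On either curve, the point a fraction $w\in[0,1]$ of the way along is consequently

$$x+(2w-1)re_{\theta_x}+O(\eta r).$$

By Lemma 5.1, $\hat g-g$ has Lipschitz constant $O(\delta/h)$ on the disc of radius $r$ about $x$. Integrating over $w$ shows that its means over the two curves differ by

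$$O(\eta r\delta/h)=O\{\eta h^2(\log n)^{1/2}\}=o(h^2).$$

Adding this to (5.5) proves (3.5). The equivalence follows because $|a_x|$ is bounded away from zero and infinity. Finally, if $C>0$ and $(C_{h,\lambda})$ holds, then $\lambda\to\infty$, so (3.2) implies (3.4) for $(\hat\theta_x,\hat c_x)$, while (3.3) gives $\sup_{x\in\mathscr S_\varepsilon}|d_x|\to0$. ∎

## References

[1] E. Aamari, C. Levrard, Nonasymptotic rates for manifold, tangent space and curvature estimation, Ann. Statist. 47 (2019) 177–204.

[2] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, Oxford, 2013.

[3] M.-Y. Cheng, P. Hall, Reducing variance in nonparametric surface estimation, J. Multivariate Anal. 86 (2003) 375–397.

[4] M.-Y. Cheng, L. Peng, Simple and efficient improvements of multivariate local linear regression, J. Multivariate Anal. 97 (2006) 1501–1524.

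[5] M.-Y. Cheng, L. Peng, J.-S. Wu, Reducing variance in univariate smoothing, Ann. Statist. 35 (2007) 522–542.

[6] E. Giné, A. Guillou, Rates of strong uniform consistency for multivariate kernel density estimators, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002) 907–921.

[7] B. Li, H. Zha, F. Chiaromonte, Contour regression: a general approach to dimension reduction, Ann. Statist. 33 (2005) 1580–1616.

[8] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, Cambridge, 2000.
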